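# A Short Proof that Rigid Grammars in the Associative-Commutative Lambek Calculus are not Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

According to (Costa Florêncio, 2003), the rigid grammars of the associative-commutative Lambek calculus **LP**, and those of its variant **LP**$_\emptyset$ with empty antecedents, have a limit point and so cannot be learned from strings.

Here both statements are proved with one construction, which uses one slash and no product. A calculation with sets of integers replaces the analysis of derivations. The construction also repairs an error in the original proof.

## 1 Introduction

Rigid classical categorial grammars can be identified in the limit from strings (Gold, 1967; Kanazawa, 1998). For several non-commutative Lambek calculi this fails, see (Foret and Le Nir, 2002a), (Foret and Le Nir, 2002b) and (Béchet and Foret, 2003). These papers construct limit points, and the use of a model to exclude unwanted strings comes from this line of work.

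The commutative case was taken up in (Costa Florêncio, 2003), which contains the only earlier argument for it known to us. We keep its central idea. Given types with $A\vdash B$, one symbol asks for $n$ arguments of type $B$, and a second supplies $n$ of type $A$. A third symbol, of type $B/A$, is optional in each of the $n$ places.

The difficulty is to show that the third symbol cannot occur more than $n$ times. The original argument takes $A\vdash B$ to be Lifting and inspects the possible derivations, but for Lifting the bound is false (see Section 5). We use the Geach law instead (Lambek, 1958; Geach, 1972). The type $B/A$ can then be interpreted as the set $\{0,1\}$, so that $k$ copies of it add up to $\{0,\dots,k\}$, and the bound can be read off. No normalization theorem or other outside result is needed.

## 2 The Lambek Calculus

Types are built from primitives with $/$, $\backslash$ and $\bullet$. Since **LP** is associative and commutative, the antecedent of a sequent $\Gamma\vdash X$ is taken to be a finite multiset of types. The axioms are $X\vdash X$, and the rules are

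$$
\frac{\Gamma,Y\vdash X}{\Gamma\vdash X/Y}\,[/I]
\qquad
\frac{\Gamma\vdash X/Y\quad\Delta\vdash Y}{\Gamma,\Delta\vdash X}\,[/E]
$$

$$
\frac{\Gamma\vdash X\quad\Delta\vdash Y}{\Gamma,\Delta\vdash X\bullet Y}\,[\bullet I]
\qquad
\frac{\Delta\vdash X\bullet Y\quad\Gamma,X,Y\vdash Z}{\Gamma,\Delta\vdash Z}\,[\bullet E].
$$

The rules $[\backslash I]$ and $[\backslash E]$ are the first two with $Y\backslash X$ written for $X/Y$. Antecedents must be non-empty in **LP** and may be empty in **LP**$_\emptyset$.

A *rigid* grammar $G$ assigns at most one type to each symbol of the alphabet. Its language $L(G)$ consists of the strings whose symbols have types $X_1,\dots,X_l$ such that $X_1,\dots,X_l\vdash s$ is derivable, where $s$ is a distinguished primitive.

We use the standard powerset semantics (Buszkowski, 1986) over the additive integers. For numerical models of **LP** see (van Benthem, 1991).

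**Definition 1** *For $U,V\subseteq\mathbb Z$ let*

$$U+V=\{x+y\mid x\in U,\ y\in V\},\qquad U/V=\{x\in\mathbb Z\mid \{x\}+V\subseteq U\}.$$

*A* valuation *$v$ assigns a subset of $\mathbb Z$ to each primitive. It extends to all types by*

$$v(X/Y)=v(Y\backslash X)=v(X)/v(Y),\qquad v(X\bullet Y)=v(X)+v(Y).$$

*The value $v(\Gamma)$ of an antecedent is the sum of the values of its members, the empty sum being $\{0\}$.*

**Lemma 2** *If $\Gamma\vdash X$ is derivable in either calculus, then $v(\Gamma)\subseteq v(X)$ for every valuation $v$.*

**Proof:** The inclusion holds for axioms. The operation $+$ is associative, commutative and monotone, so the product rules preserve it. The slash rules preserve it because, in addition, $W+V\subseteq U$ if and only if $W\subseteq U/V$. $\square$

Write $[x,y]$ for $\{z\in\mathbb Z\mid x\le z\le y\}$. For non-empty intervals, comparing endpoints gives

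$$[x,y]+[x',y']=[x+x',\,y+y'],\qquad [x,y]/[x',y']=[x-x',\,y-y'].\tag{1}$$

## 3 The construction of a limit point

A *learner* is a function, not necessarily computable, from finite sequences of strings to grammars. It *learns* a class of grammars if, on every enumeration of a language of the class (repetitions allowed), its outputs converge to a grammar for that language. The next definition and lemma are standard (Kapur, 1991; Kanazawa, 1998).

**Definition 3** *A class of grammars has a* limit point *$L$ if its languages include a chain $L_0\subsetneq L_1\subsetneq\cdots$ together with $L=\bigcup_n L_n$.*

**Lemma 4** *No learner learns a class that has a limit point.*

**Proof:** Suppose that one does, and let $L=\{w_0,w_1,\dots\}$. We present strings in stages. At stage $i$, present $w_i$. The finitely many strings presented so far lie in some $L_n$. Continue with an enumeration of $L_n$ until the learner outputs a grammar for $L_n$, as it eventually must, and end the stage. Together the stages enumerate $L$, and the learner errs in each of them, a contradiction. $\square$

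The alphabet will be $\{\mathsf a,\mathsf b,\mathsf c\}$,¹ and $p,q,r,s,t$ are distinct primitives. We abbreviate iterated division by $X/Y^0=X$ and $X/Y^{n+1}=(X/Y^n)/Y$. In an antecedent, $k\times X$ stands for $k$ copies of $X$.

**Definition 5** *Let $A=p/q$ and $B=(p/r)/(q/r)$. The rigid grammars $G_n$, for $n\ge0$, and $G_*$ are*

$$
G_n:\ \begin{aligned}
\mathsf a&\mapsto t/B^n\\
\mathsf b&\mapsto s/(t/A^n)\\
\mathsf c&\mapsto B/A
\end{aligned}
\qquad\qquad
G_*:\ \begin{aligned}
\mathsf a&\mapsto t\\
\mathsf b&\mapsto s/t\\
\mathsf c&\mapsto t/t.
\end{aligned}
$$

**Lemma 6** *In both calculi, $L(G_n)$ consists of the permutations of the strings $\mathsf{abc}^k$ with $0\le k\le n$.*

**Proof:**

1. These strings are generated. Two eliminations give $p/q,\ q/r,\ r\vdash p$, and two introductions turn this into the Geach law $A\vdash B$. Apply $t/B^n$ to $n$ arguments, of which $k$ are derived as $B/A,A\vdash B$ and the others as $A\vdash B$. This gives
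$$t/B^n,\ k\times(B/A),\ n\times A\ \vdash\ t.$$
After $n$ introductions we have $t/B^n,\ k\times(B/A)\vdash t/A^n$, and applying the type of $\mathsf b$ yields $s$. No empty antecedent has been used.

2. No other string is generated. Put $m=n+1$ and take the valuation
$$v(p)=\{0,1,2,3\},\qquad v(q)=\{0,2,3\},\qquad v(r)=\{0,2\},$$
$$v(t)=[2m,\,2m+n],\qquad v(s)=[5m,\,5m+n].$$
Then $v(p/q)=v(q/r)=\{0\}$ and $v(p/r)=[0,1]$, so $v(A)=\{0\}$ and $v(B)=[0,1]$. By (1), division by $A$ leaves an interval unchanged, while division by $B$ lowers its right endpoint by one. The types of $\mathsf a$, $\mathsf b$ and $\mathsf c$ therefore have the values $\{2m\}$, $\{3m\}$ and $[0,1]$.

   Suppose a string in $L(G_n)$ contains these symbols $i$, $j$ and $k$ times, respectively. By Lemma 2,
$$[(2i+3j)m,\ (2i+3j)m+k]\ \subseteq\ [5m,\ 5m+n].$$
The only multiple of $m$ on the right is $5m$. Hence $2i+3j=5$, which forces $i=j=1$. The right endpoints then give $k\le n$. $\square$

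**Lemma 7** *In both calculi, $L(G_*)$ consists of the permutations of the strings $\mathsf{abc}^k$ with $k\ge0$.*

**Proof:** The sequent $t,\ s/t,\ k\times(t/t)\vdash s$ follows by $k+1$ eliminations. Conversely, for $v(t)=\{2\}$ and $v(s)=\{5\}$, the types of $\mathsf a,\mathsf b,\mathsf c$ have the values $\{2\},\{3\},\{0\}$. With $i,j$ as before, Lemma 2 gives $2i+3j=5$, so $i=j=1$. $\square$

**Theorem 8** *In both **LP** and **LP**$_\emptyset$, the class of rigid grammars has a limit point. So does its subclass of grammars whose only connective is $/$.*

**Proof:** By Lemmas 6 and 7, $L(G_0)\subsetneq L(G_1)\subsetneq\cdots$, and the union of this chain is $L(G_*)$. $\square$

Lemma 4 now gives:

**Corollary 9** *None of these classes is learnable from strings, even by a non-computable learner.*

Multiplicative intuitionistic linear logic (**MILL**) is **LP**$_\emptyset$ in different notation. If the unit is included, give it the value $\{0\}$. Lemma 2 then holds for its rules too, and the rest of the proof is unchanged.

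**Corollary 10** *Theorem 8 and Corollary 9 also hold for **MILL**.*

¹ Any further symbols can be left without a type. If every symbol must have one, assign them a new primitive, with value $\{6m\}$ in Lemma 6 and $\{6\}$ in Lemma 7. Lemma 2 then excludes all strings containing them.

## 4 Conclusion

One family of grammars gives a limit point for **LP**, **LP**$_\emptyset$ and **MILL**, and the language of each grammar is determined by one derivation scheme and one valuation.

The construction in (Costa Florêncio, 2003) relies on the product, and that paper leaves the unidirectional case open. Theorem 8 covers both restrictions. The second is a matter of notation, since the two slashes are interchangeable under commutativity. The first shows that implication alone is enough to prevent learning.

## 5 Appendix: Derivations

The derivations below show why Lifting had to be replaced. They are not used in Section 3.

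In the notation of (Costa Florêncio, 2003), let $a$ be primitive and $a^a=a/D$, where $D=a\backslash a$. Put $C=a\backslash a^a$. For $n=1$, Definition 4 of that paper gives the grammar

$$\mathsf s\mapsto(s/a^a)/C,\qquad \mathsf a\mapsto a,\qquad \mathsf c\mapsto C,$$

and Lemma 5 there asserts that its strings contain $\mathsf c$ at most twice.

By $[\backslash E]$ we have $C,a\vdash a/D$. So any derivation of $\Gamma\vdash D$ can be continued as follows:

$$
\dfrac{\dfrac{C,a\vdash a/D\qquad\Gamma\vdash D}{C,a,\Gamma\vdash a}\,[/E]}{C,\Gamma\vdash D}\,[\backslash I]
$$

Start from $D\vdash D$ and do this $k\ge1$ times, omitting the last $[\backslash I]$. The result is $k\times C,\ a,\ D\vdash a$. Then $[/I]$ and $[\backslash I]$ give

$$k\times C\vdash C.$$

Since $a\vdash a^a$, the grammar generates $\mathsf{sac}^k$ for every $k\ge1$, contrary to that lemma. The other reading of $a^a$, namely $(a/a)\backslash a$, is equivalent in **LP**.

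The symbol $\mathsf c$ has the type $C$ for all $n\ge1$ in both chains of that paper, so in each of these grammars it can be repeated without bound. Lemma 10 there, for **LP**$_\emptyset$, therefore fails as well. The theorems and corollaries of that paper nevertheless stand, by Section 3.

## References

- Denis Béchet and Annie Foret. 2003. k-valued non-associative Lambek categorial grammars are not learnable from strings. In *Proceedings of ACL 2003*, pages 351–358.
- Wojciech Buszkowski. 1986. Completeness results for Lambek syntactic calculus. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik*, 32:13–28.
- Christophe Costa Florêncio. 2003. Rigid grammars in the Associative-Commutative Lambek Calculus are not learnable. In *Proceedings of EACL 2003*, Budapest. ACL Anthology E03-1033.
- Annie Foret and Yannick Le Nir. 2002a. Lambek rigid grammars are not learnable from strings. In *Proceedings of COLING 2002*.
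- Annie Foret and Yannick Le Nir. 2002b. On limit points for some variants of rigid Lambek grammars. In *ICGI 2002*, volume 2484 of *Lecture Notes in Artificial Intelligence*, pages 106–119. Springer.
- Peter T. Geach. 1972. A program for syntax. In D. Davidson and G. Harman, editors, *Semantics of Natural Language*. Reidel.
- E. Mark Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.
- Makoto Kanazawa. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications.
- Shyam Kapur. 1991. *Computational Learning of Languages*. Technical report 91-1234, Cornell University.
- Joachim Lambek. 1958. The mathematics of sentence structure. *American Mathematical Monthly*, 65:154–170.
- Johan van Benthem. 1991. *Language in Action: Categories, Lambdas and Dynamic Logic*. North-Holland.
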